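# A Short Convergence Proof for Online Empirical Risk Minimization by Random Search and Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** The RSAGD algorithm of Wang and Guo accepts a random point or a gradient step whenever this lowers the empirical risk by at least $\epsilon$. Their main theorem states that, for stationary \*-mixing observations, the iterates converge almost surely to a point whose expected risk is within $\epsilon$ of the minimum. In this paper we give a short proof from first principles. Showing first that the algorithm stops reduces its accuracy to one inequality, and the mixing condition is handled by summing a geometric series. No law of large numbers, martingale theorem or ergodic theorem is quoted. The proof gives the sharp constant $\epsilon$ and does not need the Lipschitz condition of the original theorem.

**Key Words:** ERM, random search, gradient descent, \*-mixing, finite convergence

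## 1 Introduction

Empirical risk minimization (ERM) replaces an unknown expected risk by an average over the observations. When the observations are dependent and the loss is non-convex, one must show both that this average is reliable and that the algorithm minimizing it does not stall far from the global minimum. Wang and Guo [1] treated the two questions together for their random search and gradient descent (RSAGD) algorithm, adapting an argument of Guo [2]. For noise-free random search see Solis and Wets [3]. Zhou and Jiang [4] recently analysed a different algorithm, with independent noise and a vanishing threshold.

The proof in [1] is the only one we know for RSAGD. It quotes the strong law of large numbers for \*-mixing sequences [5, Theorem 3.3.2], which rests on martingale theory, and then takes four steps. It makes the convergence uniform, applies the Borel–Cantelli–Lévy lemma to random sublevel sets of the empirical risk, shows by induction that the iterates remain nearly optimal, and finally proves that they stop. The third step replaces the threshold $\epsilon$ by $\epsilon/3$, so for the recursion as stated the printed argument gives accuracy $3\epsilon$.

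We make two simplifications. First, we prove stopping before accuracy. A stopped algorithm rejects every later random point, and this says at once that its final point is $\epsilon$-optimal. The random sublevel sets, the conditional Borel–Cantelli lemma, the induction on the iterates and the change of threshold are then unnecessary. Second, we replace the quoted strong law by a statement about products, which follows in a few lines because \*-mixing is itself a multiplicative inequality.

The individual devices are classical, and our contribution is the way they are put together. Splitting a \*-mixing sequence into arithmetic progressions goes back to Blum, Hanson and Koopmans [6]. The Cramér–Chernoff method of exponential moments was applied to such sequences by Hanson and Koopmans [7]. Taking suprema over small balls is Wald's method [8]. The fact that a fixed threshold permits only finitely many moves is used in [1, 2], and it also underlies hysteresis switching [9].

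Sect. 2 fixes the setting and Sect. 3 contains the whole proof. Sect. 4 gives two examples on the limits of the statement, and Sect. 5 concludes.

## 2 Preliminaries

Let $\{z_i, i\ge1\}$ be a stationary sequence of observations with values in a set $Z$.

**Definition 2.1** ([5, 6]): The sequence is *\*-mixing* if there are an integer $m_0\ge 1$ and numbers $\phi(m)\to0$ such that
$$|P(A\cap B)-P(A)P(B)|\le\phi(m)P(A)P(B)\tag{1}$$
whenever $n\ge1$, $m\ge m_0$, $A\in\sigma(z_1,\dots,z_n)$ and $B\in\sigma(z_{n+m})$.

Let $D\subset\mathbb R^d$ be compact, and let $\ell:D\times Z\to\mathbb R$ be the loss. The expected risk, its minimum and the empirical risk are
$$L(w)=E[\ell(w,z_1)],\qquad L^*=\inf_{w\in D}L(w),\qquad L_t(w)=\frac1t\sum_{i=1}^t\ell(w,z_i).$$

Given $\epsilon>0$ and $w_0\in D$, the RSAGD algorithm is
$$w_t=\begin{cases}\eta_t&\text{if }L_t(\eta_t)\le L_t(w_{t-1})-\epsilon\text{ and }L_t(\eta_t)\le L_t(\tilde w_t),\\ \tilde w_t&\text{if }L_t(\tilde w_t)\le L_t(w_{t-1})-\epsilon\text{ and }L_t(\tilde w_t)<L_t(\eta_t),\\ w_{t-1}&\text{otherwise.}\end{cases}\tag{2}$$
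Here $\tilde w_t=\Pi_D\{w_{t-1}-\mu\nabla L_t(w_{t-1})\}$ is a projected gradient step of size $\mu$, and the $\eta_t$ are i.i.d. and uniform on $D$. In words, the algorithm moves to the better candidate if this lowers $L_t$ by at least $\epsilon$, and it stays only if neither candidate does so.

The uniform distribution is understood to give positive probability to every nonempty relatively open subset of $D$. This is used tacitly in Step 2 of the proof in [1], and the theorem is false without it (Example 4.2). Remark 2 covers arbitrary distributions.

**Assumption 2.1:** The loss $\ell(w,z)$ is bounded, continuous in $w$ and measurable in $z$.

This is weaker than Assumption 2.1 of [1], which also requires continuity in $z$ and a Lipschitz condition in $w$. The function $L$ is bounded, and it is continuous by bounded convergence.

## 3 Main results

We begin with the only place where mixing is used.

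**Lemma 3.1:** Let $\{z_i\}$ be stationary and \*-mixing. If $g\ge0$ is measurable and $E[g(z_1)]<1$, then $\prod_{i=1}^t g(z_i)\to0$ a.s.

**Proof.** Choose $m\ge m_0$ with $\rho:=(1+\phi(m))E[g(z_1)]<1$. If $U\ge0$ is $\sigma(z_1,\dots,z_n)$-measurable, then applying (1) to $\{U>x\}$ and $\{g(z_{n+m})>y\}$ and integrating over $x,y>0$ gives
$$E[U\,g(z_{n+m})]\le\rho\,E[U].$$
Hence, for $1\le r\le m$, the product
$$Q_{r,k}=g(z_r)\,g(z_{r+m})\cdots g(z_{r+km})$$
has mean at most $\rho^k$. So $\sum_kQ_{r,k}$ has finite mean, and $Q_{r,k}\to0$ a.s. as $k\to\infty$. For $t\ge m$ we therefore have
$$\prod_{i=1}^tg(z_i)=\prod_{r=1}^mQ_{r,\lfloor(t-r)/m\rfloor}\to0\quad\text{a.s.}\qquad\square$$

This gives uniform convergence directly.

**Lemma 3.2:** Let $\{z_i\}$ be stationary and \*-mixing, and let Assumption 2.1 hold. Then
$$\Delta_t:=\sup_{w\in D}|L_t(w)-L(w)|\to0\quad\text{a.s.}$$

**Proof.** Fix a rational $\delta>0$ and a sign, and put $f(w,z)=\pm(\ell(w,z)-L(w))-\delta$. It suffices to show that almost surely, for all large $t$, the sum $\sum_{i=1}^tf(w,z_i)$ is negative throughout $D$. By compactness, it is enough to show this on some neighbourhood of each $u\in D$.

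The function $\lambda\mapsto E[e^{\lambda f(u,z_1)}]$ has value $1$ and derivative $-\delta$ at $0$, so we can fix $\lambda>0$ at which it is less than $1$. For an open ball $B$ of $D$ centred at $u$, put
$$g(z)=\sup_{w\in B}e^{\lambda f(w,z)}.$$
This is measurable, since a countable dense subset of $B$ gives the same supremum. As the radius tends to $0$, $g$ converges pointwise and boundedly to $e^{\lambda f(u,\cdot)}$. Thus $E[g(z_1)]<1$ for a small enough $B$, and Lemma 3.1 gives
$$\sup_{w\in B}\exp\Big(\lambda\sum_{i=1}^tf(w,z_i)\Big)\le\prod_{i=1}^tg(z_i)\to0\quad\text{a.s.}$$
So the sum is eventually negative throughout $B$. $\square$

We can now prove Theorem 3.1 of [1], including convergence in finitely many steps.

**Theorem 3.1:** Let $\{z_i\}$ be stationary and \*-mixing, let Assumption 2.1 hold, and let $w_t$ be given by (2). Almost surely there are $T<\infty$ and $w_\infty\in D$ such that
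$$w_t=w_\infty\ \text{ for all }t\ge T,\qquad L(w_\infty)\le L^*+\epsilon.$$

**Proof.** By Lemma 3.2 we may assume that $\Delta_t\to0$.

*Step 1: the algorithm stops.* For all large $t$ we have $\Delta_t\le\epsilon/4$, so a move at time $t$ gives
$$L(w_t)\le L(w_{t-1})-\epsilon+2\Delta_t\le L(w_{t-1})-\epsilon/2.$$
Since $L$ is bounded, there are only finitely many moves. Thus $w_t=w_\infty$ from some time $T$ on.

*Step 2: the final point is $\epsilon$-optimal.* For $t>T$ there is no move, so $L_t(w_\infty)<L_t(\eta_t)+\epsilon$. Since $\Delta_t\to0$, it follows that
$$L(w_\infty)\le\liminf_{t\to\infty}L(\eta_t)+\epsilon.\tag{3}$$
For each $k\ge1$ the set $\{w\in D:L(w)<L^*+1/k\}$ is nonempty and open in $D$. It therefore has positive probability, and the i.i.d. points $\eta_t$ visit it infinitely often a.s. Hence the lower limit in (3) equals $L^*$ a.s. $\square$

**Remark 1:** Taking expectations gives the excess risk bound $E[L(w_\infty)]-L^*\le\epsilon$.

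**Remark 2:** The proof uses nothing about $\tilde w_t$ except that it lies in $D$, and it does not need $\{\eta_t\}$ to be independent of the observations. If the $\eta_t$ are i.i.d. with an arbitrary law $\nu$ on $D$, then (3) still holds, and its lower limit is a.s. the $\nu$-essential infimum of $L$. The theorem then holds with this number in place of $L^*$.

For independent or $M$-dependent observations, (1) holds with $\phi(m)=0$ for large $m$. We thus also recover Corollary 3.1 and Remark 3 of [1].

**Corollary 3.1:** Under Assumption 2.1, the conclusion of Theorem 3.1 holds for i.i.d. observations and for stationary $M$-dependent observations.

## 4 Examples

Simulations of the algorithm can be found in [1]. Here we give two exact examples. In both, $\ell(w,z)=w$, so that $L_t(w)=L(w)=w$.

**Example 4.1** (the constant is sharp): Let $D=[0,1]$, $0<\mu<\epsilon<1$ and $w_0=\epsilon$. The gradient step gains only $\mu$, and a random point gains $\epsilon$ only if $\eta_t=0$. Almost surely the algorithm never moves, and $L(w_\infty)=L^*+\epsilon$.

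**Example 4.2** (the sampling convention is needed): Let $D=\{-2\}\cup[0,1]$, and draw $\eta_t$ from normalized Lebesgue measure, which gives no mass to the isolated point. Take $w_0=0$, $\epsilon=1$ and $0<\mu<1$. Then $\Pi_D\{-\mu\}=0$ and $\eta_t\ge0$ a.s. Again the algorithm never moves, and $L(w_\infty)=L^*+2>L^*+\epsilon$.

## 5 Conclusion

The convergence theorem for RSAGD follows from a geometric series, a finite cover of $D$, and the observation that a stopped algorithm rejects all later candidates. The argument is self-contained, applies to every bounded loss that is continuous in the parameter, and gives the best possible accuracy $\epsilon$ for the threshold $\epsilon$. Since the observations enter the proof of Theorem 3.1 only through $\Delta_t\to0$, its two steps apply unchanged to any other data for which this convergence holds.
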